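# A Scaling Proof of the Average-Case Bound for the Double Description Method and the Beneath-Beyond Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt bounded the expected number of operations with which the Double Description Method (dually, the Beneath-Beyond Algorithm) finds all vertices of $\{x\in\mathbb R^n \mid a_1^Tx\le 1,\dots,a_m^Tx\le1\}$. Here $m\ge n\ge 2$, and the $a_i$ are independent with density proportional to $(1-\|a\|^2)^k$ on the unit ball, where $k>-1$.

This paper gives a short elementary proof of his theorem, with its full dependence on $m$, $n$ and $k$. One scaling substitution replaces the integral geometry and the random determinants of earlier derivations. The resulting bound is smaller by a factor of order at least $n^{1/4}$. It also contains his separate, sharper bounds for the uniform distributions on the ball and on the sphere.

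## 1. Introduction

### 1.1. *The Problem*

Given $a_1,\dots,a_m\in\mathbb R^n$ with $m\ge n\ge2$, put

$$X_l=\{x\mid a_1^Tx\le1,\dots,a_l^Tx\le1\}\qquad(n\le l\le m),$$

and let $V_l$ be the vertex set of $X_l$. We want to list $V_m$. The Double Description Method of Motzkin et al. [10] does so by constructing $X_n,X_{n+1},\dots,X_m$ in turn. By polarity, the same computation lists those facets of $\operatorname{Conv}(0,a_1,\dots,a_m)$ which do not contain the origin. In that reading it is the Beneath-Beyond Algorithm, so one analysis serves for both.

Intermediate polyhedra can be far more complicated than the final one, as Bremner [3] showed. For a family of rotation-symmetric random inputs, however, Borgwardt [2] proved an explicit bound on the mean effort which grows at most quadratically in $m$. The hard part of his proof is the estimate of $E(\#V_l)$. He starts from an integral-geometric formula of Blaschke–Petkantschin type, which contains a random determinant. He bounds that determinant through its second moment, and then evaluates several marginal functions. Two special distributions receive a second, sharper calculation.

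The convex hulls in question are now called beta polytopes. Exact formulas for their expected facet numbers are given by Kabluchko, Temesvari and Thäle [6] and by Kabluchko, Thäle and Zaporozhets [7]. The shortest derivation we know is that of Bonnet et al. [1, Section 4.1], who apply the Blaschke–Petkantschin formula and then rescale within the hyperplane. Newman [11] avoids integral geometry for points on the sphere, but he fixes $n$ and loses a factor $(\log m)^{n-1}$.

### 1.2. *The Aim of This Paper*

We prove Borgwardt's bound in full without integral geometry, under his assumptions.

**Stochastic Model.** The vectors $a_1,\dots,a_m$ are independent and identically distributed. For $k>-1$ their density is proportional to $(1-\|a\|^2)_+^k$, where $z_+^k$ means $z^k$ for $z>0$ and $0$ otherwise. For $k=-1$ they are uniform on the unit sphere.

Every hyperplane has probability zero, so the following holds almost surely and will be assumed.

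**Nondegeneracy.** Any $n$ of the $a_i$ are linearly independent, and no affine hyperplane contains $n+1$ of them.

The idea is a count of coordinates. Describe $n$ points by one of them and the differences to the others. The differences alone determine the normal of the hyperplane through the points, so the height $h$ of that hyperplane is simply one of the $n^2$ coordinates. Rescaling the other $n^2-1$ by $\sqrt{1-h^2}$ gives the density of $h$. We never need the distribution of the normal, a measure on hyperplanes, or the volume of a random simplex.

The law of $h$ itself is known. It goes back to Miles [9] and Ruben and Miles [12]; see [5, Theorem 2.7]. So does the scaling property of these densities. What we offer is the direct derivation and the short proof built on it. For Gaussian points, Leroux and Rademacher [8, Theorem 7] also manage without the Blaschke–Petkantschin formula. In the Gaussian case the centroid is independent of the differences; here it is not, and we use homogeneity instead.

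From [2] we keep the algorithm and the outline of its operation count, the tail estimate (9), and the symmetry argument (13), which is an instance of backwards analysis (see Seidel [13]). Fixing a constant by total probability one is done there for $k=0$ and $k=-1$. All of these steps are proved below.

### 1.3. *The Main Results*

Let $s$ be the number of operations performed by the algorithm of Section 2. Throughout,

$$d=n+2k,\qquad N=n+1+2k,\qquad \alpha=\frac{n-1}{N}.$$

Thus $N=d+1\ge n-1\ge1$ and $0<\alpha\le1$. All constants in $O(\cdot)$ are absolute. In this notation the main theorem of [2] reads as follows.

**Theorem 1** (Borgwardt). *In the above model, for $m\ge n\ge2$ and $k>-1$,*

$$E(s)\le O(n^3)+K\cdot O\left\{\frac{n^{1-\alpha}m^{1+\alpha}}{1+\alpha}+\frac{n^{3-\alpha}m^{\alpha}}{\alpha}+\frac{n^{2-\alpha}m^{1+\alpha}}{1+\alpha}+\frac{n^{2-\alpha}m^{\alpha}(\ln m-1)}{\alpha}\right\},\tag{1}$$

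*where*

$$K=2\pi^{n/2}\,\frac{\sqrt{n!}}{\Gamma(n/2)}\,N^{(n-1)/2}\left[\frac{\Gamma(k+1+n/2)}{2\sqrt\pi\,\Gamma(k+1+(n-1)/2)}\right]^{\alpha}.$$

We derive it from a stronger statement.

**Theorem 2.** *In the above model, for $m\ge n\ge2$ and $k\ge-1$,*

$$E(\#V_m)\le\frac{10}{\sqrt n}\,(2\pi N)^{(n-1-\alpha)/2}\left(\frac mn\right)^{\alpha}\tag{2}$$

*and*

$$E(s)=O\left(n^{5/2-\alpha}\,(2\pi N)^{(n-1-\alpha)/2}\,m^{1+\alpha}\right).\tag{3}$$

Inserting $k=-1$ and $k=0$ gives the orders of the bounds in Theorems 2 and 3 of [2].

**Theorem 3.** *Let $m\ge n\ge2$. For independent uniform points on the unit sphere and in the unit ball, respectively,*

$$E(s)=O\left(\sqrt n\,(2\pi n)^{n/2}\,m^2\right)\qquad\text{and}\qquad E(s)=O\left(\sqrt n\,(2\pi n)^{n/2}\,m^{2n/(n+1)}\right).$$

## 2. The Algorithm

Under nondegeneracy, each vertex of $X_l$ has exactly $n$ tight restrictions and lies on exactly $n$ edges. Each edge is a segment or a ray along which $n-1$ restrictions are tight. We label vertices and edges by the sorted indices of their tight restrictions. If the rows of $A$ are the vectors $a_i^T$ tight at a vertex, then the columns of $-A^{-1}$ are the edge directions there.

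**Initialization.** Compute the single vertex and the $n$ rays of $X_n$.

**Step $l$** (for $l=n+1,\dots,m$). Let $P_l=\{x\mid a_l^Tx=1\}$.

- (a) Test the vertices and edges of $X_{l-1}$ against $a_l^Tx\le1$. Keep those which satisfy it and drop those which violate it entirely. Cut each remaining edge at $P_l$. The cut points are the new vertices.
- (b) At each new vertex, compute the edge directions.
- (c) Follow each of the $n-1$ directions within $P_l$, using the ratio test on the other $l-n$ restrictions, to find the second endpoint or to recognize a ray. Store this edge unless it is already present.

No vertex of $X_{l-1}$ lies on $P_l$. Hence the new vertices $V_l\setminus V_{l-1}$ are exactly the vertices of $X_l$ at which restriction $l$ is tight. An edge of $X_l$ is either part of an old edge, or it lies in $P_l$ and starts at a new vertex. So the step produces all vertices and edges of $X_l$.

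## 3. Deterministic Complexity

We charge one unit for each arithmetic operation, comparison or memory access. The initialization costs $O(n^3)$. Part (a) costs $O(n)$ for each vertex and for each of the at most $n\,\#V_{l-1}$ edges.

Each new vertex needs one matrix inversion, at cost $O(n^3)$, and fewer than $n$ ratio tests, at cost $O(nl)$ each. It also needs $O(n)$ searches and insertions among the new vertices and edges. Keep their labels in a prefix tree. This tree has depth at most $n$ and at most $l$ children per node, so each access costs $O(nl)$ even with linear search.

Since $n\le l$, a new vertex costs $O(n^2l)$ in all. Therefore

$$s=O\Big(n^3+n^2\sum_{l=n+1}^m\big[\#V_{l-1}+l\cdot\#(V_l\setminus V_{l-1})\big]\Big).\tag{4}$$

## 4. Marginal Distributions of Points and Hyperplanes

For $q\ge0$, define a probability density on $(-1,1)$ by

$$g_q(h)=\frac{(1-h^2)^{(q-1)/2}}{W_q},\qquad W_q=\int_{-1}^1(1-h^2)^{(q-1)/2}\,dh=\frac{\sqrt\pi\,\Gamma((q+1)/2)}{\Gamma(q/2+1)}.\tag{5}$$

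The Wallis integrals $W_q$ decrease in $q$ and satisfy $W_qW_{q+1}=2\pi/(q+1)$. This gives the familiar bounds

$$W_q\ge\sqrt{\frac{2\pi}{q+1}},\qquad (q+1)W_q=\frac{2\pi}{W_{q+1}}\le\sqrt{2\pi(q+2)}.\tag{6}$$

**Lemma.** *Let $k>-1$ and $1\le j\le n$. Put $b_i=a_i-a_1$ for $1\le i\le j$, and $b=(b_2,\dots,b_j)$. Let $u(b)$ be a unit vector orthogonal to all $b_i$, defined measurably for almost all $b$, with $u(\lambda b)=u(b)$ for $\lambda>0$. Then $H=u(b)^Ta_1$ has density $g_{jd}$.*

*Proof.* The linear map $(a_1,\dots,a_j)\mapsto(a_1,b)$ preserves Lebesgue measure. For fixed $b$, write $a_1=h\,u(b)+y$ with $y\perp u(b)$, so that $da_1=dh\,dy$. For $|h|<1$ put $r=\sqrt{1-h^2}$. By Pythagoras,

$$1-\|a_i\|^2=r^2-\|y+b_i\|^2\qquad(1\le i\le j).$$

By Tonelli's theorem, the density of $H$ at $h$ is therefore a constant multiple of

$$J(r)=\int_{\mathbb R^{n(j-1)}}\int_{u(b)^\perp}\ \prod_{i=1}^j\big(r^2-\|y+b_i\|^2\big)_+^k\ dy\,db,$$

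where the outer integral is absent if $j=1$. Substitute $b=rb'$ and $y=ry'$. The subspace $u(b)^\perp$ does not change. The $nj-1$ variables contribute $r^{nj-1}$, and the integrand contributes $r^{2kj}$. Hence $J(r)=r^{jd-1}J(1)$. The only probability density on $(-1,1)$ proportional to $r^{jd-1}$ is $g_{jd}$. $\square$

We use two cases. For $j=1$, the vector $u$ is fixed. So a random point satisfies $u^Ta>h$ with probability

$$t(h)=\int_h^1g_d(z)\,dz.\tag{7}$$

For $j=n$, let $u(b)$ be the unit normal to $b_2,\dots,b_n$ whose first nonzero coordinate is positive. Then $u^Ta_i=H$ for all $i\le n$, and $|H|$ has density $2g_{nd}$ on $(0,1)$.

## 5. Expected Numbers of Vertices and of New Vertices

### 5.1. *All Vertices*

Let $k>-1$, and take $u$ and $H$ as in the case $j=n$. The first $n$ restrictions are tight at $x=u/H$. This point is a vertex of $X_l$ exactly when it satisfies the other $l-n$ restrictions. Given $a_1,\dots,a_n$, these hold independently, each with probability $1-t(|H|)$. Summing over all sets of $n$ restrictions gives

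$$E(\#V_l)=2\binom ln\int_0^1(1-t(h))^{l-n}\,g_{nd}(h)\,dh.\tag{8}$$

We make $t$ the variable of integration. For $0\le h<1$,

$$t(h)\ge\int_h^1z\,g_d(z)\,dz=\frac{(1-h^2)^{N/2}}{NW_d}.\tag{9}$$

Since $(n-1)d/N=n-1-\alpha\ge0$, it follows that

$$\frac{g_{nd}(h)}{g_d(h)}=\frac{W_d}{W_{nd}}(1-h^2)^{(n-1)d/2}\le\frac{W_d}{W_{nd}}\big(NW_d\,t(h)\big)^{n-1-\alpha}.$$

Insert this into (8), use $dt=-g_d(h)\,dh$, and enlarge the range of $t$ from $(0,\frac12)$ to $(0,1)$:

$$E(\#V_l)\le\frac2n\,\frac{W_d}{W_{nd}}\,(NW_d)^{n-1-\alpha}\int_0^1t^{-\alpha}\left[n\binom ln t^{n-1}(1-t)^{l-n}\right]dt.\tag{10}$$

The expression in brackets is the beta density with parameters $n$ and $l-n+1$, under which $1/t$ has mean $l/(n-1)$. As $0<\alpha\le1$, Jensen's inequality yields

$$E(\#V_l)\le\frac2n\,\frac{W_d}{W_{nd}}\,(NW_d)^{n-1-\alpha}\left(\frac l{n-1}\right)^{\alpha}.\tag{11}$$

This also holds for $k=-1$. Indeed, as $k\downarrow-1$ the normalizing integral of $(1-\|a\|^2)_+^k$ diverges, so the probability of every centred ball of radius less than one tends to zero. By rotation symmetry the distributions converge weakly to the uniform distribution on the sphere. The function $\#V_l$ is bounded, and it is locally constant at nondegenerate inputs. Thus both sides of (11) pass to the limit.

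It remains to simplify the constant. From (6), together with $nd+1\le nN$ and $1\le n-1\le N$, we get

$$\frac{W_d}{W_{nd}}\le\sqrt{\frac{n(N+1)}{N}}\le\sqrt{2n},\qquad (NW_d)^{n-1-\alpha}\le\Big(1+\frac1N\Big)^{N/2}(2\pi N)^{(n-1-\alpha)/2}.\tag{12}$$

Now $(1+1/N)^{N/2}\le\sqrt e$, $(n/(n-1))^\alpha\le2$ and $4\sqrt{2e}<10$. So (11) proves (2), with any $l\ge n$ in place of $m$.

### 5.2. *New Vertices*

Every vertex of $X_l$ makes exactly $n$ of the $l$ restrictions tight, and the restrictions are exchangeable. The new vertices are those at which the last one is tight. Hence

$$E\big(\#(V_l\setminus V_{l-1})\big)=\frac nl\,E(\#V_l).\tag{13}$$

## 6. The Expected Complexity

*Proof of Theorem 2.* Take expectations in (4), and use (13) and $\#V_n=1$. This gives

$$E(s)=O\Big(n^3\sum_{l=n}^mE(\#V_l)\Big).$$

By Section 5.1, each of the at most $m$ summands is bounded by the right side of (2). This proves (3). $\square$

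*Proof of Theorem 1.* Only a comparison of the two bounds is left. In the braces of (1), the first term is positive, and the second and fourth add up to $n^{2-\alpha}m^\alpha(n+\ln m-1)/\alpha>0$. So the whole sum exceeds its third term, which is at least $\frac12n^{2-\alpha}m^{1+\alpha}$.

By (5), the square bracket in $K$ equals $1/(2W_d)$. By (6), this is at least $\sqrt{N/(16\pi)}$. Stirling's formula shows that $\sqrt{n!}/\Gamma(n/2)$ has the exact order $2^{n/2}n^{3/4}$. Thus, for an absolute constant $c>0$,

$$K\ge c\,n^{3/4}\,(2\pi N)^{(n-1)/2}\,N^{\alpha/2}.$$

Now (3) gives

$$E(s)=O\left(n^{-1/4}N^{-\alpha}\cdot K\,n^{2-\alpha}m^{1+\alpha}\right),\tag{14}$$

which is (1) with a factor $n^{1/4}N^\alpha$ to spare. $\square$

**Remark.** The vertex estimate (49) of [2] has $\Gamma(k+1+(n+1)/2)$ where the statement of Theorem 1 has $\Gamma(k+1+(n-1)/2)$. Making that replacement divides $K$ by $(N/2)^\alpha$. So (14) proves this version of the theorem too, still with $n^{1/4}$ to spare.

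*Proof of Theorem 3.* For $k=-1$ we have $N=n-1$ and $\alpha=1$. For $k=0$ we have $N=n+1$ and $\alpha=1-2/(n+1)$. In both cases $n^{1-\alpha}$ and $(N/n)^{n/2}$ are bounded. The coefficient of $m^{1+\alpha}$ in (3) is therefore

$$O\big(n^{3/2}(2\pi n)^{(n-2)/2}\big)=O\big(\sqrt n\,(2\pi n)^{n/2}\big).\qquad\square$$

## 7. Conclusions

The Lemma is the only multidimensional integration in the proof, and its integral is never evaluated. It replaces the following parts of [2]:

- the calculation of the marginal functions in (26)–(37);
- the integral-geometric transformation (39), whose counterparts in [1], [6] and [7] also rest on the Blaschke–Petkantschin formula;
- the determinant moments and the Cauchy–Schwarz estimate in (40)–(46);
- the separate calculations for the ball and the sphere in (51)–(63).

The shorter route loses no precision. On the sphere, (11) gives $l$, $2l$ and $\frac{24\pi^2}{35}\,l$ for $n=2,3,4$. These coefficients are the exact asymptotic constants of Buchta, Müller and Tichy [4].

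Like Theorem 1 itself, the argument concerns the stated family of distributions, with restrictions inserted in their given order. We have not re-examined the separate comparison with pivoting algorithms in Theorem 4 of [2].

## References

Where an arXiv number is given, theorem and section numbers refer to that version.

1. Bonnet, G., Grote, J., Temesvari, D., Thäle, C., Turchi, N., and Wespi, F.: Monotonicity of Facet Numbers of Random Convex Hulls, *Journal of Mathematical Analysis and Applications* **455**, 1351–1364, 2017. arXiv:1703.02321.
2. Borgwardt, K.H.: Average-Case Analysis of the Double Description Method and the Beneath-Beyond Algorithm, *Discrete & Computational Geometry* **37**, 175–204, 2007.
3. Bremner, D.: Incremental Convex Hull Algorithms Are Not Output Sensitive, *Discrete & Computational Geometry* **21**, 57–68, 1999.
4. Buchta, C., Müller, J., and Tichy, R.F.: Stochastical Approximation of Convex Bodies, *Mathematische Annalen* **271**, 225–235, 1985.
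5. Grote, J., Kabluchko, Z., and Thäle, C.: Limit Theorems for Random Simplices in High Dimensions, *ALEA* **16**, 141–177, 2019. arXiv:1708.00471.
6. Kabluchko, Z., Temesvari, D., and Thäle, C.: Expected Intrinsic Volumes and Facet Numbers of Random Beta-Polytopes, *Mathematische Nachrichten* **292**, 79–105, 2019. arXiv:1707.02253.
7. Kabluchko, Z., Thäle, C., and Zaporozhets, D.: Beta Polytopes and Poisson Polyhedra: $f$-Vectors and Angles, *Advances in Mathematics* **374**, 107333, 2020. arXiv:1805.01338.
8. Leroux, B., and Rademacher, L.: Estranged Facets and $k$-Facets of Gaussian Random Point Sets, arXiv:2307.00687, 2023.
9. Miles, R.E.: Isotropic Random Simplices, *Advances in Applied Probability* **3**, 353–382, 1971.
10. Motzkin, T.S., Raiffa, H., Thompson, G.L., and Thrall, R.M.: The Double Description Method, in Kuhn, H.W., and Tucker, A.W., eds., *Contributions to the Theory of Games*, Vol. 2, Princeton University Press, pp. 51–73, 1953.
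11. Newman, A.: On the Complexity of Random Polytopes, arXiv:1904.10225, 2019.
12. Ruben, H., and Miles, R.E.: A Canonical Decomposition of the Probability Measure of Sets of Isotropic Random Points in $\mathbb R^n$, *Journal of Multivariate Analysis* **10**, 1–18, 1980.
13. Seidel, R.: Small-Dimensional Linear Programming and Convex Hulls Made Easy, *Discrete & Computational Geometry* **6**, 423–434, 1991.
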